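# Non-Reversible Parallel Tempering: Concentration and Linear Burn-In without Efficient Local Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-reversible parallel tempering (NRPT) samples a multimodal distribution with $N+1$ parallel chains that exchange states along even and odd links in turn. Its convergence from a cold start in $O(N)$ iterations is known under efficient local exploration (ELE), an idealization in which every local move redraws the energy independently of the past. We prove a linear burn-in bound without ELE. For ladders with bounded log-density ratios and polynomially many levels, the samples of the target chain satisfy Hoeffding's inequality with a variance proxy that does not depend on $N$. Consequently, from a cold start, time averages have error at most $\varepsilon$ after $O(N/\varepsilon^2)$ iterations, with failure probability exponentially small in $N$. Moreover, the target chain is within $\varepsilon$ of its target in total variation at all but $O(N/\varepsilon^2)$ iterations. For multimodal targets it suffices that the local kernels mix within each mode, and the constants are polynomial in the inverse of the smallest mode weight. The dependence on $N$ is optimal, whereas reversible parallel tempering can need $\Omega(N^2)$ iterations under the same assumptions.

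## 1. Introduction

Sampling from a multimodal distribution $\pi$ is a basic step in Bayesian inference and in training energy-based models. Parallel tempering (Geyer, 1991) connects a tractable reference $\pi_0$ to $\pi_N=\pi$ by a ladder of distributions. It runs one chain at each level and lets neighboring chains exchange states. The levels are updated in parallel, so the running time is the number of iterations.

The order of the exchanges matters. If even or odd links are chosen at random, states diffuse along the ladder and take about $N^2$ iterations to cross it. If even and odd links alternate deterministically (Okabe et al., 2001), a state keeps its direction until an exchange is rejected. This second scheme is NRPT. Syed et al. (2022) and Surjanovic et al. (2024) quantified its advantage, and the latter obtained convergence of the target chain from an arbitrary start in $O(N)$ iterations. Both works assume ELE, and both state that it is not expected to hold in practice.

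Without ELE, rejections depend on the modes in which the chains are trapped, and the motion of one state along the ladder is not Markov. This leaves the following question. *Does NRPT still overcome a cold start in $O(N)$ iterations when its local kernels only mix within modes?*

The standard argument through a relaxation time cannot give this bound. The relaxation time of the whole system can be $\Omega(N)$, and a cold start has relative entropy of order $N$. The argument multiplies these two quantities and gives $N^2$.

We answer the question affirmatively for time averages and for all but $O(N)$ individual iterations. We reorder NRPT into sweeps from the reference to the target. We then express the output of each sweep exactly through two martingales, one running forward in time and one running backward. This gives a concentration inequality whose variance proxy is independent of $N$, so the entropy of the cold start is the only source of a factor $N$.

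## 2. Related Works and Contributions

**Reversible Parallel Tempering.** Madras and Zheng (2003) and Woodard et al. (2009) bound the spectral gap through the mixing within modes. The bound of Woodard et al. is exponential in the number of modes, and Lee and Shen (2023) replace it by a quasi-polynomial bound. Recent spectral gap results include Son (2026) and Rudzis (2026). These results concern the whole system and do not capture the effect of alternating the links.

**Non-Reversible Parallel Tempering.** Under ELE, Syed et al. (2022) show that the rate of round trips tends to $1/(2+2\Lambda)$ as $N\to\infty$, where $\Lambda$ is the limiting sum of the rejection probabilities. The closest work to ours is Surjanovic et al. (2024). Under a strong form of ELE, they obtain marginal mixing times $O(N\Lambda)$ for NRPT and $O(N^2)$ for the reversible scheme in the large-$N$ limit. Roberts and Rosenthal (2025) compare reversible and non-reversible tempering under a corresponding assumption.

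**Concentration and Annealing.** General concentration inequalities for Markov chains have a variance proxy proportional to a relaxation or mixing time (Lezaud, 1998; Paulin, 2015). Our proof combines the following established ideas.

- Forward and backward martingale decompositions are due to Lyons and Zheng (1988).
- The equivalence of even–odd and sequential update orders is classical for relaxation methods (Adams and Jordan, 1986).
- Our test functions are the Feynman–Kac propagators of annealed importance sampling and sequential Monte Carlo (Neal, 2001; Del Moral, 2004). Schweizer (2012) and Lee and Santana-Gijzen (2024) control such propagators through local mixing.
- The mixture form of local mixing in Section 6 follows Ge et al. (2018).

**Contribution.** We prove (i) a Hoeffding inequality for NRPT that is uniform in $N$ and allows non-reversible and reducible local kernels, (ii) cold-start guarantees with the optimal linear dependence on $N$, and (iii) polynomial constants for multimodal targets. To our knowledge, these are the first such guarantees without ELE.

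Section 3 states the model. Section 4 derives the sweep decomposition, and Section 5 gives the main theorem. Section 6 treats multimodal targets, Section 7 gives lower bounds, and Section 8 concludes. The detailed proofs are in the appendices.

## 3. Problem Formulation

Let $\pi_0,\dots,\pi_N=\pi$ be mutually absolutely continuous probability measures on a standard Borel space $\mathcal X$. Write
$$\Pi=\pi_0\otimes\cdots\otimes\pi_N,\qquad w_k=\frac{d\pi_{k+1}}{d\pi_k}.$$
Level $k$ has a $\pi_k$-invariant Markov kernel $K_k$. As usual, the reference is sampled exactly: $K_0(x,\cdot)=\pi_0$.

NRPT starts from an array $X_0=(X_0^0,\dots,X_0^N)$ with law $\mu$. Iteration $t=1,2,\dots$ produces $X_t$ in two steps.

1) *Exploration.* Every level $k$ applies $K_k$ to its state. Call this operation $\mathsf E(k,t)$.

2) *Exchange.* For every $k<N$ with $k\equiv t \pmod 2$, the states $(x,y)$ at levels $(k,k+1)$ are swapped, unless the swap is rejected. Rejection has probability
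$$\rho_k(x,y)=\big(1-w_k(x)/w_k(y)\big)_+ .$$
Call this operation $\mathsf S(k,t)$.

The operations use independent randomness, and each preserves $\Pi$. We measure the error of the target chain by
$$d_t=\sup_A|\mathbb P_\mu(X_t^N\in A)-\pi(A)|.$$

**Assumption 1.** For some $\Delta\ge1$ and $\delta=\Delta/N$, we have $w_k(x)\le e^{\delta}w_k(y)$ for all $k,x,y$.

Since $\pi_k(w_k)=1$, this gives $e^{-\delta}\le w_k\le e^\delta$. It also gives $\rho_k\le\delta$. For the usual ladder $\pi_k\propto e^{-kV/N}\pi_0$, the assumption holds with $\Delta=\max\{1,\sup V-\inf V\}$.

For $k\le m$, define the propagators by
$$Q_{m,m}f=f,\qquad Q_{k,m}f=K_k\big(w_k\,Q_{k+1,m}f\big)\quad(k<m).$$
Invariance gives $\pi_k(Q_{k,m}f)=\pi_m(f)$. In particular, $Q_{0,m}f$ is the constant $\pi_m(f)$ when $m\ge1$.

**Assumption 2.** For some $B\ge1$, we have $Q_{k,m}1\le B$ for all $0\le k\le m\le N$.

In words, the expected annealed importance weight is at most $B$ from every starting state. It follows that $\|Q_{k,m}f\|_\infty\le B\|f\|_\infty$. On the usual ladder, the strong ELE assumption of Surjanovic et al. (2024) gives $K_kw_k=1$, and hence $B=1$. Section 6 bounds $B$ using only mixing within modes.

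We consider ladders that satisfy
$$N\ge256\,B\Delta\ell^3,\qquad \ell:=30\big(\Delta+\log(B(N+1))\big).\tag{1}$$
This holds once $N\ge C B\Delta(\Delta+\log B)^3$ for an absolute constant $C$. It implies $e^\delta\le2$. We have not optimized the constants.

## 4. Proposed Approach: Sweep Decomposition

The **main idea** is to follow the diagonals of the space–time diagram. Sort the operations first by $t-k$ and then by $k$, with $\mathsf E(k,t)$ before $\mathsf S(k,t)$.

For $t\equiv k\pmod 2$, the operations that touch level $k$ occur in NRPT in the repeating order
$$\mathsf S(k-1,t-1),\quad \mathsf E(k,t),\quad \mathsf S(k,t),\quad \mathsf E(k,t+1),\quad \mathsf S(k-1,t+1),$$
where nonexistent swaps at the two ends are omitted. The sorting preserves this order. Therefore, if each operation keeps its randomness, it has the same inputs and outputs in both executions.

For $n\ge1$, we call the operations with $t-k=2n$ and $k<N$ *sweep $n$*. They are consecutive in the sorted execution and are listed in Algorithm 1.

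> **Algorithm 1: One sweep of NRPT**
>
> **Input:** the current array, written $(\xi_0,y_0,\dots,y_{N-1})$.
>
> **For** $k=0,\dots,N-1$:
> 1. Draw $x_k\sim K_k(\xi_k,\cdot)$.
> 2. Draw the rejection indicator $R_k\sim\mathrm{Bernoulli}(\rho_k(x_k,y_k))$.
> 3. Set $(x_k',y_k')=(x_k,y_k)$ if $R_k=1$, and $(x_k',y_k')=(y_k,x_k)$ otherwise.
> 4. Store $x_k'$ at level $k$ and $\xi_{k+1}:=y_k'$ at level $k+1$.
>
> **Output:** $\xi_N$.

The output of sweep $n$ is $X^N_{N+2n-1}$. Let $\mathcal F_n$ be the history of the sorted execution before this sweep. If $X_0\sim\Pi$, the array has law $\Pi$ after every operation of the sorted execution. We omit the index $n$ when discussing one sweep.

Define the $\mathcal F_n$-measurable weights
$$W_k=\prod_{j=k}^{N-1}\frac1{w_j(y_j)},\qquad W_N=1,\qquad W^*=\max_kW_k\le e^\Delta.$$
Also put
$$r_k=\rho_k(x_k,y_k),\qquad r_k'=\rho_k(x_k',y_k'),\qquad v_k=\frac{w_k(y_k')}{w_k(x_k')}\le2.$$

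For every function $h$, an exchange satisfies
$$h(y_k')-\frac{w_k(x_k)}{w_k(y_k)}h(x_k)=v_kh(y_k')(R_k-r_k')-h(x_k)(R_k-r_k).\tag{2}$$
To check this, let $\lambda=w_k(x_k)/w_k(y_k)$.

- If $R_k=0$, then $y_k'=x_k$ and $v_k=\lambda$. The right side is $h(x_k)[(1-\lambda)_+-(\lambda-1)_+]=(1-\lambda)h(x_k)$.
- If $R_k=1$, then $r_k=r_k'=1-\lambda$ and $v_k=1/\lambda$. Both sides equal $h(y_k)-\lambda h(x_k)$.

Now fix $i\le m$ and a bounded $f$, and let $h_k=Q_{k,m}f$. Apply (2) to $h_{k+1}$, multiply by $W_{k+1}$, and sum over $k$. Since $W_k=W_{k+1}/w_k(y_k)$, we obtain
$$W_mf(\xi_m)=W_ih_i(\xi_i)+F_{i,m}(f)+\sum_{k=i}^{m-1}W_{k+1}v_kh_{k+1}(y_k')(R_k-r_k'),\tag{3}$$
where
$$F_{i,m}(f)=\sum_{k=i}^{m-1}\Big\{W_k\big[(w_kh_{k+1})(x_k)-h_k(\xi_k)\big]-W_{k+1}h_{k+1}(x_k)(R_k-r_k)\Big\}.\tag{4}$$
Each summand in (4) has conditional mean zero given the past. At stationarity, each summand in the last term of (3) has conditional mean zero given the future, as we show in Appendix A.

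## 5. Convergence Analysis

We first bound the exponential moments of the two martingales. All sums over sweeps below are finite.

**Lemma 1.** *Let Assumptions 1 and 2 and condition (1) hold.*

*(i) Forward bound. There is an absolute constant $C_1\ge4$ with the following property. Take finitely many bounded functions $f_j$, together with $\mathcal F_n$-measurable numbers $q_j$ and indices $i_j\le m_j$. If*
$$s:=B\sum_j|q_j|\,\|f_j\|_\infty\max_{i_j\le k\le m_j}W_k\le\tfrac12,$$
*then*
$$\mathbb E\Big[\exp\Big(\sum_jq_jF_{i_j,m_j}(f_j)\Big)\,\Big|\,\mathcal F_n\Big]\le e^{C_1\Delta s^2}.$$

*(ii) Backward bound. Let $b_{n,k}\in[-1,1]$ be a function of the array just after exchange $k$ of sweep $n$. Then*
$$\mathbb E_\Pi\exp\Big(\sum_{n,k}\big[b_{n,k}(R_{n,k}-r_{n,k}')-\delta b_{n,k}^2\big]\Big)\le1.$$

The proof is in Appendix A. Combining this lemma with the bound $W^*\le e^\Delta$ would give constants exponential in $\Delta$. To avoid that, we show that large weights cannot persist over many sweeps.

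**Lemma 2.** *Under the same conditions, there is an absolute constant $c_1>0$ such that, for deterministic numbers $0\le u_n\le c_1/(B^2\Delta)$,*
$$\log\mathbb E_\Pi\exp\Big(\sum_nu_n\mathbf 1\{W_n^*>4\}\Big)\le\frac{e^{-2\Delta}}{B}\sum_nu_n.$$

The proof is in Appendix B. It applies (3) with $f=1$ at a level selected by a soft maximum of the weights. This selection depends on the past. However, it can be reconstructed almost exactly from the future, because $x_k'=y_k$ except at rejections. We can now state the main result.

**Theorem 3.** *Let Assumptions 1 and 2 and condition (1) hold. Put $\sigma^2=CB^3\Delta$, where $C$ is a sufficiently large absolute constant.*

*(i) Hoeffding inequality. For any finitely many bounded functions $f_t$, $t>N$, with $\pi(f_t)=0$,*
$$\log\mathbb E_\Pi\exp\Big(\sum_tf_t(X_t^N)\Big)\le\sigma^2\sum_t\|f_t\|_\infty^2.$$

*(ii) Time averages. If $\mu\le e^H\Pi$, then for all $f:\mathcal X\to[0,1]$, $t_0\ge N$, $T\ge1$ and $\varepsilon>0$,*
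$$\mathbb P_\mu\Big(\Big|\frac1T\sum_{t=t_0+1}^{t_0+T}f(X_t^N)-\pi(f)\Big|\ge\varepsilon\Big)\le2\exp\Big(H-\frac{T\varepsilon^2}{4\sigma^2}\Big).$$

*(iii) Total burn-in error. For every initial law $\mu$,*
$$\sum_{t=1}^\infty d_t^2\le N+4\sigma^2\,\mathrm{KL}(\mu\,\|\,\Pi).$$

The proof is in Appendix C and has three steps. We stop the decomposition (3) before its weights become too large. We bound the two martingales by Lemma 1 and the effect of large weights by Lemma 2. A change of measure then gives (ii) and (iii).

The standard cold start draws every level independently from $\pi_0$. Since $d\pi_0/d\pi_k\le e^{k\delta}$, we can take $H=N\Delta$, which also bounds the relative entropy. Theorem 3 then gives the following.

- A run of $O(NB^3\Delta^2/\varepsilon^2)$ iterations estimates $\pi(f)$ within $\varepsilon\le1$ with probability at least $1-2e^{-N}$.
- The inequality $d_t\le\varepsilon$ fails for at most $O(NB^3\Delta^2/\varepsilon^2)$ values of $t$.
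- The target state at a uniformly random iteration of such a run is within $\varepsilon$ of $\pi$ in total variation. This follows from (iii) and the Cauchy–Schwarz inequality.

On a finite space, the theorem also covers every deterministic start, with $H=(N+1)\log(1/\min_{k,x}\pi_k(x))$.

## 6. Extension to Multimodal Targets

We next verify Assumption 2 when the local kernels may never move between modes.

**Assumption 3.** There are $D,M\ge1$ and $\gamma\in(0,1]$ such that the following hold for $1\le k<N$.

- The kernel $K_k$ is reversible and positive semidefinite, and $K_k(x,\cdot)\le M\pi_k$ for all $x$.
- There is a mixture decomposition $\pi_k=\sum_j\alpha_{k,j}\nu_{k,j}$ with all weights $\alpha_{k,j}\ge1/D$, such that
$$\langle g,(I-K_k)g\rangle_{\pi_k}\ge\gamma\sum_j\alpha_{k,j}\mathrm{Var}_{\nu_{k,j}}(g)\qquad\text{for all }g\in L^2(\pi_k).$$

On a finite space one can take $M=1/\min_{k,x}\pi_k(x)$. The second condition holds, for example, if $\mathcal X$ is partitioned into modes of $\pi_k$-mass at least $1/D$ and the restriction of $K_k$ to each mode has spectral gap at least $\gamma$. The decomposition may change from level to level.

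**Proposition 4.** *Under Assumptions 1 and 3, if $N\ge2\Delta\gamma^{-1}\log(eM)$, then Assumption 2 holds with $B=10D$.*

The proof is in Appendix D. It follows that Theorem 3 holds with $\sigma^2=O(D^3\Delta)$ whenever
$$N\ge C\Delta\big[D(\Delta+\log D)^3+\gamma^{-1}\log(eM)\big]$$
for a sufficiently large absolute constant $C$. The standard cold start then costs $O(ND^3\Delta^2/\varepsilon^2)$ iterations. The local gap $\gamma$ enters only through the required number of levels. The rate at which local kernels cross between modes does not enter at all.

## 7. Comparison with Reversible Parallel Tempering

Let $\mathcal X=\{0,1\}$, let every $\pi_k$ be uniform, and let $K_k$ be the identity for $k\ge1$. Assumptions 1 and 2 hold with $\Delta=B=1$, and every swap is accepted. Start from the all-ones array, whose relative entropy is $(N+1)\log2$.

**Linear burn-in is necessary.** No fresh draw reaches level $N$ before iteration $N$. Hence $d_t=1/2$ for $t<N$, and the order $N$ in Theorem 3(iii) is optimal. Also, the initial state of level $N$ is a known coordinate of $X_t$ for all $t\le N$. The whole system therefore has no $L^2$ contraction during these iterations.

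**Alternation is necessary.** Suppose instead that a fair coin selects the even or odd links at each iteration. Trace the state $X_t^N$ backward in time. Until it reaches level $0$, its distance from level $N$ is a simple random walk that stays at zero with probability $1/2$. The expected square of this distance grows by at most one per step.

By optional stopping, the walk reaches level $0$ within $t$ steps with probability at most $t/N^2$. If it does not, then $X_t^N=1$. If it does, then $X_t^N$ is uniform. Therefore
$$d_t\ge\tfrac12(1-t/N^2)\ge\tfrac14\qquad\text{for }t\le N^2/2.$$
Reversible parallel tempering thus has $\sum_td_t^2=\Omega(N^2)$. Since statement (i) of Theorem 3 implies statement (iii), any Hoeffding inequality of that form for this scheme needs $\sigma^2=\Omega(N)$.

## 8. Conclusions and Future Work

We showed that the target chain of NRPT concentrates at a rate independent of the number of levels, and that the cost of a cold start is linear in that number. Mixing within modes is sufficient, and the constants are polynomial.

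Our result requires bounded log-density ratios, and we do not claim that the powers of $B$ and $\Delta$ are optimal. It bounds the number of inaccurate iterations but does not locate the last one. A linear bound on that last iteration, which is known under strong ELE, and an extension to unbounded energies are left for future work.

## Appendix A. Proof of Lemma 1

Each rejection has conditional probability at most $\delta$ given the past. Hence the number $J'$ of rejections in $L$ consecutive steps of a sweep satisfies
$$\mathbb E[e^{\lambda J'}\mid\text{history before these steps}]\le\exp\big((e^\lambda-1)L\delta\big),\qquad\lambda\ge0.\tag{5}$$

*Proof of statement (i).* Condition on $\mathcal F_n$, and first consider a single term $qF_{i,m}(f)$. Split the steps $i,\dots,m-1$ into at most $3\Delta$ consecutive blocks, each of length at most $1/\delta$.

Let $S$ be $q$ times the part of (4) in one block, and let $J'$ be the number of rejections in that block. Given the history before the block, $S$ has mean zero. Apply (3) between the endpoints of the block. Its two endpoint terms, multiplied by $q$, are each at most $s$ in absolute value. Therefore
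$$|S|\le2s+2s\sum_{k\in\text{block}}(R_k+\delta)\le2s(J'+2).$$
Since $s\le1/2$ and $z^2\le e^z$ for $z\ge0$,
$$e^S\le1+S+S^2e^{|S|}\le1+S+4s^2e^{2(J'+2)}.$$
By (5), the conditional expectation of $e^S$ is at most $1+C_0s^2$, where $C_0=4\exp(3+e^2)$. Multiplying over the blocks proves the claim for one term, with $C_1=3C_0$.

For several terms, let $s_j$ be the contribution of term $j$ to $s$. Terms with $s_j=0$ vanish. By convexity,
$$\exp\Big(\sum_jq_jF_{i_j,m_j}(f_j)\Big)\le\sum_j\frac{s_j}{s}\exp\Big(\frac{s}{s_j}q_jF_{i_j,m_j}(f_j)\Big).$$
The bound for one term applies to each exponential on the right.

*Proof of statement (ii).* Let $Z$ be the array just after a given exchange at levels $(k,k+1)$. It has law $\Pi$. The array before the exchange also has law $\Pi$, and a rejection leaves it unchanged. Thus
$$\mathbb P_\Pi(R_k=1,\ Z\in dz)=\rho_k(z^k,z^{k+1})\,\Pi(dz).$$
It follows that $R_k$ is Bernoulli with parameter $r_k'$ given $Z$.

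Let $\mathcal G$ be generated by $Z$ and the randomness of all later operations. This randomness is independent of $(R_k,Z)$, so the same conditional law holds given $\mathcal G$. For $\mathcal G$-measurable $b\in[-1,1]$,
$$\mathbb E_\Pi[e^{b(R_k-r_k')}\mid\mathcal G]\le\exp\big(r_k'(e^b-1-b)\big)\le e^{\delta b^2}.$$
The factors in statement (ii) that belong to later exchanges are $\mathcal G$-measurable. We may therefore remove the factors one at a time, starting with the earliest. ∎

## Appendix B. Proof of Lemma 2

*Step 1: a soft maximum.* For a positive vector $W=(W_0,\dots,W_N)$, define
$$G_m(W)=\frac{W_m^{\ell-1}}{4^\ell+\sum_jW_j^\ell},\qquad p(W)=\sum_mG_m(W)W_m\le1.$$
If $W^*>4$, then $p\ge1/2$. Hölder's inequality and the bound $W^*\le(\sum_jW_j^\ell)^{1/\ell}$ give
$$W^*\sum_mG_m\le(N+1)^{1/\ell}p\le2p.\tag{6}$$
If $W_m\ge2$, then $W_m-1\ge W_m/2$. If $W_m<2$, then $G_m\le2^{-\ell-1}$. With $\zeta=(N+1)2^{-\ell}$, we obtain
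$$\sum_mG_m(W_m-1)\ge\frac{p-\zeta}2.\tag{7}$$

*Step 2: the decomposition.* Use (3) with $i=0$ and $f=1$, so that $h_0=1$. Subtract the identity for level $N$ from the identity for level $m$, multiply by $G_m$, and sum over $m$. This gives
$$\sum_mG_m(W_m-1)=\widetilde F+\sum_{k=0}^{N-1}b_k(W)(R_k-r_k'),\tag{8}$$
where
$$\widetilde F=\sum_mG_m\big[F_{0,m}(1)-F_{0,N}(1)\big],$$
$$b_k(W)=v_k\sum_mG_m(W)W_{k+1}\Big[\mathbf 1\{m>k\}\,Q_{k+1,m}1(y_k')-Q_{k+1,N}1(y_k')\Big].$$
The last bracket has absolute value at most $B$. By (6), $|b_k(W)|\le4Bp(W)\le4B$ for every positive vector $W$.

*Step 3: coefficients determined by the future.* Let $W^{(k)}$ be the weight vector computed with $x_j'$ in place of $y_j$ for all $j\le k$. Put $\hat b_k=b_k(W^{(k)})$. The array just after exchange $k$ is
$$(x_0',\dots,x_k',y_k',y_{k+1},\dots,y_{N-1}),$$
so $\hat b_k$ is a function of that array.

Let $J=\sum_kR_k$. Since $x_j'=y_j$ unless $R_j=1$, we have $|\log W_m^{(k)}-\log W_m|\le\delta J$ for all $m$. Hence the logarithm of each product $G_mW_{k+1}$ changes by at most $2\ell\delta J$. Writing $p=p(W)$, we get
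$$|\hat b_k-b_k(W)|\le4Bp\,(e^{2\ell\delta J}-1).$$
Also, $\sum_k|R_k-r_k'|\le J+\Delta$. There are two cases.

- If $J\le\ell$, then (1) gives $2\ell^2\delta\le1/2$. Thus $|\hat b_k-b_k(W)|\le16B\ell^2\delta p$ and $|\hat b_k|\le8Bp$. Replacing $b_k(W)$ by $\hat b_k$ changes (8) by at most $32B\ell^3\delta p\le p/8$.
- If $J>\ell$, the replacement changes (8) by at most $8B(J+\Delta)\le16BJ$.

Put $I=\mathbf 1\{J>\ell\}$ and $\widetilde S=\sum_k\hat b_k(R_k-r_k')$. From (7), (8) and the two cases,
$$3p\le4\zeta+8\widetilde F+8\widetilde S+128BJI,\qquad \delta\sum_k\hat b_k^2\le64B^2\Delta(p+I).\tag{9}$$
For $u\ge0$, the first inequality implies
$$up\le4u\zeta+\underbrace{(8u\widetilde F-up)}_{A_1}+\underbrace{(8u\widetilde S-up-uI)}_{A_2}+\underbrace{129uBJI}_{A_3}.\tag{10}$$

*Step 4: exponential moments.* In sweep $n$, take $u=u_n\le c_0/(B^2\Delta)$, where $c_0$ is a sufficiently small absolute constant.

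By (6), Lemma 1(i) applies to $24u\widetilde F$ with $s\le96uBp$. Hence
$$\mathbb E[e^{3A_1}\mid\mathcal F_n]\le\exp\big(C_1\Delta(96uBp)^2-3up\big)\le1.$$
Iterating over the sweeps gives $\mathbb E\exp(3\sum_nA_{1,n})\le1$.

Next, $|24u\hat b_k|\le1$, and (9) gives $\delta\sum_k(24u\hat b_k)^2\le3u(p+I)$. Lemma 1(ii) therefore gives $\mathbb E_\Pi\exp(3\sum_nA_{2,n})\le1$.

Finally, $387uB\le1$. Using $e^z\le1+ze^z$, the bound $Je^JI\le e^{3J-\ell}$, and (5), we obtain
$$\mathbb E[e^{3A_3}\mid\mathcal F_n]\le1+387uB\,e^{20\Delta-\ell}.$$

Sum (10) over the sweeps and apply Hölder's inequality with three equal exponents. By the definition of $\ell$,
$$\log\mathbb E_\Pi\exp\Big(\sum_nu_np_n\Big)\le\big(4\zeta+129Be^{20\Delta-\ell}\big)\sum_nu_n\le\frac{133e^{-10\Delta}}B\sum_nu_n.$$
Since $\mathbf 1\{W^*>4\}\le2p$ and $266e^{-10\Delta}\le e^{-2\Delta}$, the lemma follows with $c_1=c_0/2$. ∎

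## Appendix C. Proof of Theorem 3

*Proof of statement (i).* Let
$$\eta=\frac{c_2}{B^3\Delta},\qquad c_2=\min\Big\{\frac1{24C_1},\frac{c_1}9\Big\}.$$
We first treat the outputs of the sweeps. Given functions $g_n$ with $\pi(g_n)=0$ and $a_n=\|g_n\|_\infty$, we claim that
$$\log\mathbb E_\Pi\exp\Big(\sum_ng_n(X^N_{N+2n-1})\Big)\le\frac7\eta\sum_na_n^2.\tag{11}$$
If $a_n>\eta/4$, then $g_n\le4a_n^2/\eta$ pointwise. We may remove these terms and assume $a_n\le\eta/4$ for all $n$.

Consider one sweep, with function $g$ and norm $a$. Let $\tau$ be the largest $k$ with $aW_k>\eta$, and let $\tau=0$ if there is none. Put $z=\min\{aW^*,2\eta\}$. Since $W_N=1$ and $W_k\le2W_{k+1}$, we have $aW_k\le z$ for all $k\ge\tau$.

With $h_k=Q_{k,N}g$, identity (3) becomes
$$g(\xi_N)=W_\tau h_\tau(\xi_\tau)+F+S,\tag{12}$$
where $F=F_{\tau,N}(g)$ and
$$S=\sum_kb_k(R_k-r_k'),\qquad b_k=\mathbf 1\{k\ge\tau\}W_{k+1}v_kh_{k+1}(y_k').$$

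The index $\tau$ is $\mathcal F_n$-measurable. Moreover,
$$\{k\ge\tau\}=\{aW_j\le\eta\text{ for all }j>k\}$$
depends only on $y_{k+1},\dots,y_{N-1}$. Thus $b_k$ is a function of the array just after exchange $k$, and $|b_k|\le2Bz$.

Put $\omega=3C_1B^2\Delta z^2$. Lemma 1(i) applies to $3F$ with $s\le3Bz\le1/2$. Lemma 1(ii) applies to the coefficients $3b_k\in[-1,1]$, for which $\delta\sum_k(3b_k)^2\le36B^2\Delta z^2\le3\omega$. Consequently,
$$\mathbb E_\Pi\exp\Big(3\sum_n(F_n-\omega_n)\Big)\le1,\qquad \mathbb E_\Pi\exp\Big(3\sum_n(S_n-\omega_n)\Big)\le1.\tag{13}$$

It remains to bound $2\omega+W_\tau h_\tau(\xi_\tau)$. Define the deterministic number $\chi=\min\{a^2e^{2\Delta},\eta^2\}$. Then
$$z^2\le16a^2+4\chi\,\mathbf 1\{W^*>4\}.$$
If $aW^*\le\eta$, then $\tau=0$ and $h_0=\pi(g)=0$. Otherwise $W^*>4$ and $\chi=\eta^2$, so
$$|W_\tau h_\tau(\xi_\tau)|\le2B\eta=2B\chi/\eta.$$
Since $24C_1B^2\Delta\le1/\eta$, in both cases
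$$2\omega+W_\tau h_\tau(\xi_\tau)\le\frac{4a^2}\eta+u\,\mathbf 1\{W^*>4\},\qquad u:=\frac{3B\chi}\eta.\tag{14}$$
We have $3u\le9B\eta\le c_1/(B^2\Delta)$. Lemma 2 therefore gives
$$\frac13\log\mathbb E_\Pi\exp\Big(3\sum_nu_n\mathbf 1\{W_n^*>4\}\Big)\le\frac{e^{-2\Delta}}B\sum_nu_n\le\frac3\eta\sum_na_n^2.\tag{15}$$
Hölder's inequality applied to (12), together with (13)–(15), proves (11).

We now include the remaining iterations. At iteration $N+2n$, level $N$ takes part in no exchange. Hence $X^N_{N+2n}$ is drawn from $K_N(X^N_{N+2n-1},\cdot)$. Setting absent functions to zero, put
$$g_n=f_{N+2n-1}+K_Nf_{N+2n}.$$
Then $\pi(g_n)=0$ and
$$\sum_tf_t(X_t^N)=\sum_ng_n(X^N_{N+2n-1})+Y,$$
where $Y$ is a sum of martingale differences in the original time order. Its $n$th term lies, conditionally, in an interval of length $2\|f_{N+2n}\|_\infty$. Hoeffding's lemma gives $\log\mathbb Ee^{2Y}\le2\sum_t\|f_t\|_\infty^2$.

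Apply the Cauchy–Schwarz inequality and (11) for the functions $2g_n$. Since $\sum_n\|g_n\|_\infty^2\le2\sum_t\|f_t\|_\infty^2$, statement (i) follows with $\sigma^2=29/\eta$.

*Proof of statement (ii).* Apply (i) to $f_t=\pm\lambda(f-\pi(f))$ with $\lambda=\varepsilon/(2\sigma^2)$. Markov's inequality bounds the stationary probability by $2\exp(-T\varepsilon^2/(4\sigma^2))$. The claim follows from $\mathbb P_\mu\le e^H\mathbb P_\Pi$.

*Proof of statement (iii).* The path laws $\mathbb P_\mu$ and $\mathbb P_\Pi$ have the same transitions, so their relative entropy is $\mathrm{KL}(\mu\|\Pi)$. For every bounded path functional $\Phi$, the Donsker–Varadhan inequality gives
$$\mathbb E_\mu\Phi\le\mathrm{KL}(\mu\|\Pi)+\log\mathbb E_\Pi e^\Phi.$$
Choose $A_t$ with $\mathbb P_\mu(X_t^N\in A_t)-\pi(A_t)=d_t$, and put
$$f_t=\frac{d_t}{2\sigma^2}\big(\mathbf 1_{A_t}-\pi(A_t)\big),\qquad N<t\le T.$$
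Taking $\Phi=\sum_tf_t(X_t^N)$ and using (i), we get
$$\sum_{t=N+1}^T\frac{d_t^2}{2\sigma^2}\le\mathrm{KL}(\mu\|\Pi)+\sum_{t=N+1}^T\frac{d_t^2}{4\sigma^2}.$$
Rearrange, let $T\to\infty$, and use $d_t\le1$ for $t\le N$. ∎

## Appendix D. Proof of Proposition 4

Write $\|\cdot\|_k$ for the $L^2(\pi_k)$ norm. Positive semidefiniteness gives $\|K_kg\|_k^2\le\langle g,K_kg\rangle_{\pi_k}$. Since the mixture weights are at least $1/D$,
$$\sum_j\alpha_{k,j}\nu_{k,j}(g)^2\le D\,\pi_k(|g|)^2.$$
Assumption 3 therefore implies
$$\|K_kg\|_k^2\le(1-\gamma)\|g\|_k^2+\gamma D\,\pi_k(|g|)^2.\tag{16}$$

Let $L=\lceil2\gamma^{-1}\log M\rceil$. The condition on $N$ gives $(L+1)\delta\le1$ and $\delta\le\gamma/2$. In particular, $(1-\gamma)e^\delta\le1-\gamma/2$.

Fix $m$ and put $h_k=Q_{k,m}1$. Then $h_0=1$, $\pi_k(w_kh_{k+1})=1$, and $\|w_kh_{k+1}\|_k^2\le e^\delta\|h_{k+1}\|_{k+1}^2$. For $1\le k<m$, inequality (16) gives
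$$\|h_k\|_k^2\le(1-\gamma/2)\|h_{k+1}\|_{k+1}^2+\gamma D.$$
Induction from $h_m=1$ yields $\|h_k\|_k^2\le2D$ for all $k\le m$.

Now fix $k\ge1$ and a state $x$. If $m-k\le L+1$, then $h_k(x)\le e^{(L+1)\delta}\le e$. Otherwise define
$$\varphi_k=\frac{dK_k(x,\cdot)}{d\pi_k}\le M,\qquad\varphi_{j+1}=K_{j+1}\varphi_j\quad(k\le j<k+L).$$
Reversibility, the relation $w_j\pi_j=\pi_{j+1}$, and induction give, for $k\le j\le k+L$,
$$h_k(x)=\pi_{j+1}(\varphi_jh_{j+1}),\qquad\pi_{j+1}(\varphi_j)\le e^{(j-k+1)\delta}\le e.$$
Let $s_j=\|\varphi_j\|_{j+1}^2$. Then $s_k\le eM$, and (16) gives
$$s_{j+1}\le e^\delta\big[(1-\gamma)s_j+e^2\gamma D\big]\le(1-\gamma/2)s_j+e^3\gamma D.$$
Hence $s_{k+L}\le e+2e^3D\le43D$. By the Cauchy–Schwarz inequality,
$$h_k(x)\le\sqrt{43D\cdot2D}\le10D.\qquad∎$$
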